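# Square-Root Privacy Cost in Kernelized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual kernel bandits with stochastic contexts under pure joint differential privacy. Pavlovic, Salgia and Zhao obtain error $\tilde O(\sqrt{\gamma_T/T}+\gamma_T/(T\varepsilon))$ at every context, where $\gamma_T$ is the information gain and $\varepsilon$ is the privacy parameter. We determine how far the privacy term can be lowered. For rewards that are linear in a scalar action, the optimal exponent of $\gamma_T$ in that term can be any number in $[1/2,1]$, and it is never smaller. Every such exponent is attained by a kernel with the eigenvalues and eigenfunctions of a periodic Matérn kernel, paired in a different order. The square root is also typical: every kernel admitted by their theorem is a sum of two such kernels, each with privacy term $\tilde O(\sqrt{\gamma_T}/(T\varepsilon))$. For arbitrary continuous kernels, we characterize the minimax worst-context error up to one logarithm. Finally, we find the rate at which the gain disappears as more users are served.

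## 1 Introduction

In a contextual kernel bandit, an agent meets $T$ users in turn. User $t$ brings a context $c_t\in\mathcal C$ drawn from a distribution $\kappa$, receives an action $x_t\in\mathcal X$, and returns a noisy value of $f(x_t,c_t)$. The unknown $f$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS). The agent then recommends $\hat x(c)$ to a new user with context $c$ and incurs

$$\mathrm{err}(c)=\mathbb E\Big[\max_{x\in\mathcal X}f(x,c)-f(\hat x(c),c)\Big].$$

We study both the *average error* $\int \mathrm{err}\,d\kappa$ and the *uniform error* $\sup_c\mathrm{err}(c)$.

### 1.1 Private Kernel Bandits

Joint differential privacy (JDP) requires that the actions given to other users reveal little about any one user. Pavlovic, Salgia and Zhao [22], henceforth PSZ, give an $\varepsilon$-JDP algorithm, USCA, with error

$$\tilde O\Big(\sqrt{\gamma_T/T}+\gamma_T/(T\varepsilon)\Big).\tag{1}$$

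They state (1) for the average error and note that their proof gives the uniform error. Their key step is an accurate reward estimator whose sensitivity to one user is of order $\gamma_T/T$.

This sensitivity looks unavoidable. If $T$ users determine $\gamma_T$ local degrees of freedom, then each prediction rests on about $T/\gamma_T$ of them. That reasoning assumes that degrees of freedom can be localized, which the spectrum of the kernel does not guarantee.

### 1.2 Main Results

We prove four results. The lower bounds allow adaptive exploration and full knowledge of $\kappa$.

1. **The range of possible improvements (Theorem 4.1).** Consider kernels that are linear in a scalar action, with bounded eigenfunctions and eigenvalues of order $j^{-\beta}$. None of them admits uniform error $\tilde O(\sqrt{\gamma_T/T}+\gamma_T^{a}/(T\varepsilon))$ with $a<1/2$. For each $a\in[1/2,1]$, we permute the Matérn eigenvalues so that the optimal exponent is exactly $a$. For these kernels we find both minimax errors up to constants.

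2. **Splitting (Theorem 4.2).** Divide the eigenfunctions of any kernel admitted by PSZ at random into two halves. Each half keeps the eigendecay of the original, but its privacy term is only $\tilde O(\sqrt{\gamma_T}/(T\varepsilon))$.

3. **Every kernel (Theorem 4.3).** A modulus of continuity gives the minimax uniform error for every continuous kernel and every $\kappa$, up to the logarithm of the effective number of actions.

4. **Many predictions (Theorem 4.4).** With $m$ new users and $n$ effective dimensions, the best possible numerator of the privacy term in the class of item 1 is $\sqrt{n\min(m,n)}$, up to a factor $\sqrt{\log T}$.

The improvement comes from adding a zero-mean term to the estimator. Eigenfunctions that are absent from $f$ may be included with any sign. A negative sign cancels the peak of the weight function and spreads each prediction over all $T$ users.

### 1.3 Related Work

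**Kernel-based bandits.** The information gain was introduced to this problem in [28]. Non-private lower bounds appear in [26, 20]. Private algorithms were given for linear contextual bandits in [27] and for kernels with accurate finite approximations in [10]. A sequel to PSZ [23] treats cumulative regret, conjectures that its bounds are optimal, and leaves lower bounds open. We study prediction error and make no claim about that conjecture.

**Private bandits and regression.** Chen et al. [7] show that $L_1$ geometry governs private linear regression. Their characterization holds up to polynomial factors in the dimension, so it does not separate $\sqrt{\gamma_T}$ from $\gamma_T$. Luu [18] finds the JDP rates for finitely many unrelated arms and contexts, and shows that hiding a user's own action amplifies privacy. Our Lemma B.1(b) extends his Lemma 5 to general weights. The exponents of our case $a=1$ are known for private regression over smoothness classes [3]; see [6] for sensitivity constraints. Dwork and Feldman [11] showed that one private prediction can be cheaper than a private model, and [19] compares the two empirically.

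**Techniques.** Our constructions use Rudin–Shapiro polynomials [25] and the idea of splitting an orthonormal system [17, 29, 13]. Kashin's phenomenon has also been used to encode vectors under local privacy [8]. Moduli of continuity come from [9], and from [24] under local privacy. The combination of Hellinger and total variation distances is suggested by [5]. Our lower bounds use coupling [1], Hellinger subadditivity [16, 12], and the score form of fingerprinting [2, 4]. Pure-private query release over a finite universe is well studied [14, 30], and we claim no novelty for the auxiliary Lemma B.2.

## 2 Problem Formulation and Preliminaries

### 2.1 RKHS, Mercer Expansions and Information Gain

Let $\mathcal X,\mathcal C$ be compact convex subsets of Euclidean spaces, and let $\mathcal W=\mathcal X\times\mathcal C$. The kernel $k$ is continuous with $k(w,w)\le1$. Write $\phi(w)=k(\cdot,w)$, and let $\|\cdot\|_{\mathcal H}$ be the RKHS norm. The information gain is

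$$\gamma_T=\sup_{w_1,\dots,w_T}\tfrac12\log\det\big(I+[k(w_i,w_j)]_{i,j}\big).$$

A *design* is a probability measure $\varrho$ on $\mathcal W$ with context marginal $\kappa$. Its $L_2$ norm is written $\|\cdot\|_\varrho$. The design with uniform actions is $\varrho_0$. PSZ impose the following two assumptions on the kernel.

**Assumption 2.1.** We have $k(w,w')=\sum_j\lambda_j\psi_j(w)\psi_j(w')$, where the $\psi_j$ are continuous, orthonormal in $L_2(\varrho_0)$ and bounded by $F$. The $\lambda_j$ are positive, nonincreasing and $O(j^{-\beta})$ for some $\beta>1$.

**Assumption 2.2.** For each $r\in\mathbb N$ there is a grid $\mathcal U_r\subset\mathcal W$ of size $\mathrm{poly}(r)$ whose nearest-point map satisfies $\|\phi(w)-\phi([w]_r)\|_{\mathcal H}\le1/r$.

**Definition 2.3.** The class $\mathcal K_\beta$ consists of the kernels

$$k((x,c),(x',c'))=xx'\sum_j\lambda_je_j(c)e_j(c'),\qquad \mathcal X=[-1,1],$$

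that satisfy Assumption 2.2, where $\lambda_j\asymp j^{-\beta}$ is nonincreasing and the $e_j$ are continuous, orthonormal in $L_2(\kappa)$ and bounded by some $F$.

These kernels satisfy Assumption 2.1, with eigenfunctions $\sqrt3\,xe_j(c)$. They have $\gamma_T\asymp T^{1/\beta}$ by Lemma A.1. Their reward functions are $xg(c)$ with $g=\sum_j\alpha_j\sqrt{\lambda_j}e_j$, and we write $\|g\|_{\mathcal H}^2=\sum_j\alpha_j^2$. For functions of the context, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\kappa$.

### 2.2 Joint Differential Privacy

The record of user $t\le T$ is $(c_t,Y_t)$, where $Y_t:\mathcal X\to[-2,2]$ lists the user's potential rewards. The agent sees $c_t$, chooses $x_t$, and sees only $y_t=Y_t(x_t)$. It then gives actions $\hat x_1,\dots,\hat x_m$ to test users, whose records are their contexts $c_{T+1},\dots,c_{T+m}$. Unless stated otherwise, $m=1$.

**Definition 2.4.** An algorithm is $\varepsilon$-JDP if changing one user's record changes the probability of any event concerning the other users' actions by a factor of at most $e^\varepsilon$.

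This is the formulation of [15, 18]. PSZ store one number per reward, which corresponds to constant $Y_t$, so our algorithms also meet their definition. USCA meets Definition 2.4, because its sensitivity bound holds conditionally on the queried actions. Our lower bounds are for Definition 2.4.

### 2.3 Problem Statement

Contexts are i.i.d. from $\kappa$, and $y_t=f(x_t,c_t)+\eta_t$ with $\|f\|_{\mathcal H}\le1$. The noise is i.i.d., centered and bounded by $1$. We treat $\kappa$ as known, whereas PSZ assume a generator of contexts. This strengthens our lower bounds, and Theorem 4.2 needs only the generator.

Let $\mathfrak R^{\rm un}$ and $\mathfrak R^{\rm av}$ be the minimax uniform and average errors. The infimum is over $\varepsilon$-JDP algorithms, and the supremum is over $f$ and the noise law. Let $\mathfrak R_m^{\rm av}$ be the minimax error averaged over $m$ i.i.d. test users.

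Let $N(\alpha)$ be the least $N$ such that each context $c$ has a set $\mathcal X_c$ of at most $N$ actions containing an $\alpha$-optimal action for every $f$ in the unit ball. In $\mathcal K_\beta$ we have $N(0)\le2$. Under Assumption 2.2 we have $N(2/r)\le|\mathcal U_r|$, by keeping one action for each value of $[(x,c)]_r$.

Throughout, $T\ge2$ and $1/T\le\varepsilon\le1$. Constants in $\lesssim$ may depend on $k$ and $\kappa$, but not on $T,\varepsilon,m$ or $n$.

## 3 Algorithm Description

Our algorithm, **F**ixed **E**xploration with **W**eights, keeps the two stages of USCA and leaves the weights free.

> **Algorithm 1: FEW**
>
> **Input:** design $\varrho$, weights $\Psi:\mathcal W^2\to\mathbb R$, temperature $\theta$, finite sets $\mathcal X_c$.
>
> *Learning stage.* For $t=1,\dots,T$, observe $c_t$, draw $x_t\sim\varrho(\cdot\mid c_t)$, and observe $y_t$. Put $w_t=(x_t,c_t)$ and
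> $$\hat\mu(w)=\frac1T\sum_{t=1}^T\Psi(w,w_t)\,y_t .$$
> *Prediction stage.* Given $c$, output $x\in\mathcal X_c$ with probability proportional to $\exp(\hat\mu(x,c)/\theta)$.

**Signed weights.** Under Assumption 2.1, put $b_j=T\lambda_j/(1+T\lambda_j)$ and $D_T=\sum_jb_j$. With exact covariance and unit regularization, USCA uses the weights $\sum_jb_j\psi_j(w)\psi_j(w')$. Their diagonal has mean $D_T$, so the sensitivity of USCA is at least of order $D_T/T$.

Given signs $\sigma_j$, write $k=k_++k_-$, where $k_\pm$ keeps the terms with $\sigma_j=\pm1$. For rewards in the RKHS of $k_+$ we use

$$\Psi(w,w')=\sum_j\sigma_jb_j\psi_j(w)\psi_j(w'),\tag{2}$$

and for $k_-$ we use $-\Psi$. The estimator given by (2) is the USCA estimator for $k_+$ *minus* the USCA estimator for $k_-$. The second term has mean zero.

**Permuted Matérn kernels.** Let $\kappa$ be uniform on $\mathcal C=[0,1]$. Let $\bar\lambda_j=\bar\lambda_0(1+j^2)^{-\beta/2}$, normalized so that $\bar\lambda_0+2\sum_{j\ge1}\bar\lambda_j=1$. These are the eigenvalues of a periodic Matérn kernel of smoothness $(\beta-1)/2$.

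Define polynomials by $P_0=Q_0=1$, $P_{i+1}=P_i+z^{2^i}Q_i$ and $Q_{i+1}=P_i-z^{2^i}Q_i$. The parallelogram law gives $|P_i|^2+|Q_i|^2=2^{i+1}$ on the unit circle [25]. Hence, for every power of two $r$, there are signs with

$$\sup_{|z|=1}\Big|\sum_{b=0}^{r-1}\varsigma^{(r)}_bz^b\Big|\le\sqrt{2r}.\tag{3}$$

After negating them if necessary, at least half of these signs are positive.

**Definition 3.1.** Fix $a\in[1/2,1]$. For each power of two $n\ge1$, let $\ell_n$ be the largest power of two not exceeding $n^{2a-1}$, and let $r_n=n/\ell_n$. Cut the integers in $[n,2n)$ into $r_n$ consecutive blocks of length $\ell_n$, and put $\sigma_j=\varsigma_b^{(r_n)}$ on block $b$. Let $J_+=\{j:\sigma_j=1\}$.

Define a permutation $\tau$ of the positive integers as follows. Put $\tau(j)=j^2$ for $j\notin J_+$, and map $J_+$ increasingly onto the remaining integers. Set

$$k_a((x,c),(x',c'))=xx'\Big(\bar\lambda_0+2\sum_{j\ge1}\bar\lambda_{\tau(j)}\cos2\pi j(c-c')\Big).$$

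For $a=1$, the permutation is the identity. Appendix A shows that $k_a\in\mathcal K_\beta$. For $\beta>3$ its unit ball is also uniformly Lipschitz, which is the remaining condition of PSZ.

## 4 Performance Analysis

The first theorem gives the full range of private rates that one spectrum allows.

**Theorem 4.1.** Let $\beta>1$, and let $(\mathfrak R,s)$ be either $(\mathfrak R^{\rm un},(\beta-1)/2)$ or $(\mathfrak R^{\rm av},\beta/2)$. Put

$$\Phi(a)=T^{-s/(2s+1)}+(T\varepsilon)^{-s/(s+a)}.$$

- Every $k\in\mathcal K_\beta$ satisfies $\Phi(1/2)\lesssim\mathfrak R\lesssim\Phi(1)$.
- For every $a\in[1/2,1]$, the kernel $k_a$ satisfies $\mathfrak R\asymp\Phi(a)$.

For the uniform error, the first term of $\Phi(a)$ has order $\sqrt{\gamma_T/T}$, and $\Phi(a)\lesssim\sqrt{\gamma_T/T}+\gamma_T^a/(T\varepsilon)$. The first term dominates exactly when

$$\varepsilon\gtrsim\gamma_T^{\,a-1/2}/\sqrt T.$$

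No exponent $a'\in[0,a)$ can replace $a$, as one sees by taking $\varepsilon\asymp\gamma_T^{a'-1/2}/\sqrt T$. For $k_{1/2}$, privacy is free down to $\varepsilon\asymp T^{-1/2}$, just as for estimating one bounded mean.

For example, take $\beta=4$ and $\varepsilon=T^{-1/2}$. The bound (1) is $\tilde O(T^{-1/4})$. The minimax uniform error has order $T^{-3/10}$ for $k_1$ and $T^{-3/8}$ for $k_{1/2}$.

The square root is not confined to Fourier bases or to rewards linear in the action.

**Theorem 4.2.** Let $k$ satisfy Assumptions 2.1 and 2.2. Draw independent uniform signs $\sigma_{2i-1}$ and put $\sigma_{2i}=-\sigma_{2i-1}$. Then $k_+$ and $k_-$ satisfy both assumptions, and the $j$th eigenvalue of each lies in $[\lambda_{2j},\lambda_{2j-1}]$. With probability at least $2/3$, for both kernels and all $T,\varepsilon$,

$$\mathfrak R^{\rm un}(k_\pm)\lesssim\sqrt{\frac{\gamma_T(k_\pm)\log T}{T}}+\frac{\sqrt{\gamma_T(k_\pm)}\,\log^{3/2}T}{T\varepsilon}.$$

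Given $k_+$ and $k_-$, this bound is attained with uniform exploration and a context generator.

We next identify the quantity that replaces the information gain. For continuous $h$ on $\mathcal W$, define

$$\|h\|_*=\int\max_x|h(x,c)|\,\kappa(dc),\qquad \mathsf D_\varrho(h)=\inf_{h_1+h_2=h}\Big(\sqrt T\|h_1\|_\varrho+T\varepsilon\|h_2\|_*\Big),$$

where $h_1,h_2$ are continuous. When $\mathsf D_\varrho(h)$ is small, noise hides $h_1$ and privacy hides $h_2$. Define

$$\omega=\inf_\varrho\ \sup\big\{g(x,c)-g(x',c):\ x,x'\in\mathcal X,\ c\in\mathcal C,\ \|g\|_{\mathcal H}+\mathsf D_\varrho(g)\le1\big\}.$$

Since $\mathsf D_\varrho(g)\le\sqrt T\|g\|_{\mathcal H}$, we have $\omega\gtrsim T^{-1/2}$ unless rewards never depend on the action. We exclude that trivial case.

**Theorem 4.3.** There is a universal constant $C$ such that, for every continuous kernel and every $\kappa$,

$$\omega/208\le\mathfrak R^{\rm un}\le C\,\omega\log(2N(\omega)).$$

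No assumption on eigenfunctions is needed here. The logarithm is constant in $\mathcal K_\beta$ and is $O(\log T)$ under Assumption 2.2.

The last theorem shows how long the gain survives repeated use.

**Theorem 4.4.** Put

$$\Xi_m=T^{-\beta/(2\beta+2)}+\min\Big\{\Big(\frac{\sqrt m}{T\varepsilon}\Big)^{\beta/(\beta+1)},\ (T\varepsilon)^{-\beta/(\beta+2)}\Big\}.$$

For all $m\ge1$, every $k\in\mathcal K_\beta$ satisfies $\Xi_m\lesssim\mathfrak R^{\rm av}_m\lesssim\Xi_\infty\sqrt{\log T}$. The kernel $k_{1/2}$ satisfies $\mathfrak R_m^{\rm av}\lesssim\Xi_m\sqrt{\log T}$.

Thus the spectrum determines the rate, up to $\sqrt{\log T}$, once $m\ge(T\varepsilon)^{2/(\beta+2)}$.

Two dual lemmas explain the exponent $a$. The first supplies accurate weights of height $n^a$.

**Lemma 4.5.** Let $k=k_a$, or let $k\in\mathcal K_\beta$ be arbitrary and put $a=1$. For every power of two $n$ there is $\Psi_n:\mathcal C^2\to\mathbb R$ with

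$$\|\Psi_n\|_\infty\lesssim n^a,\qquad \sup_c\|\Psi_n(c,\cdot)\|_2\lesssim\sqrt n.$$

For $\|g\|_{\mathcal H}\le1$, the bias $B=\int\Psi_n(\cdot,c')g(c')\kappa(dc')-g$ satisfies $\|B\|_\infty\lesssim n^{-(\beta-1)/2}$ and $\|B\|_2\lesssim n^{-\beta/2}$.

The second supplies a function whose peak is of order $n^a$ times its $L_1$ norm.

**Lemma 4.6.** In Definition 3.1, for every power of two $n$ there are $q_j\in[0,1]$, supported on $J_+\cap[n,2n)$, such that

$$\sum_jq_j\ge n/4,\qquad \|G_n\|_1\le3n^{1-a},\qquad\text{where } G_n(u)=2\sum_jq_j\cos2\pi ju.$$

Appendix A proves these lemmas. Appendices B and C prove the upper bounds, and Appendix D proves the lower bounds.

## 5 Conclusion

The privacy term in (1) can drop to $\sqrt{\gamma_T}/(T\varepsilon)$ with no change in the spectrum. For rewards linear in a scalar action, this is the limit for the uniform error, and every intermediate exponent occurs. Some restriction on the actions is needed for that limit, since unrelated arms with a single context have a smaller privacy term [18]. A counterpart of Theorem 4.3 for the average error remains open, as does an efficient construction of its optimal weights.

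## Appendix A. Spectral Bounds

We begin with a standard comparison.

**Lemma A.1.** Under Assumption 2.1, $D_T/3\le\gamma_T\le\frac12\sum_j\log(1+F^2T\lambda_j)$.

*Proof.* Put $A_t=I+\sum_{i\le t}\phi(w_i)\otimes\phi(w_i)$. The determinant defining $\gamma_T$ equals $\det A_T$. Hadamard's inequality in the basis $\sqrt{\lambda_j}\psi_j$ gives the upper bound.

For the lower bound, draw the $w_t$ independently from $\varrho_0$. Let $\Lambda=\mathbb E\,\phi(w_t)\otimes\phi(w_t)$ and $v_t=\langle\phi(w_t),A_{t-1}^{-1}\phi(w_t)\rangle\le1$. Then

$$\log\det A_T=\sum_t\log(1+v_t)\ge(\log2)\sum_tv_t.$$

Convexity of the operator inverse gives $\mathbb Ev_t\ge\operatorname{tr}\Lambda(I+T\Lambda)^{-1}=D_T/T$. ∎

**Lemma A.2.** We have $\tau(j)\ge j/4$ for all $j$, and $\tau(j)\le2j$ for $j\in J_+$.

*Proof.* For $j\notin J_+$ the claim is clear. Let $j\in J_+\cap[n,2n)$, with $n$ a power of two, and let $i$ be its rank in $J_+$. At least half of each dyadic band lies in $J_+$, so $n/2\le i\le j$. The interval $[1,2i]$ contains at least $i$ non-squares, so $i\le\tau(j)\le2i$. ∎

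In particular $\bar\lambda_{\tau(j)}\lesssim j^{-\beta}$. The feature map of $k_a$ is therefore Hölder continuous, and Lipschitz if $\beta>3$. This gives Assumption 2.2. With the basis $1,\sqrt2\cos2\pi jc,\sqrt2\sin2\pi jc$, we conclude that $k_a\in\mathcal K_\beta$.

**Proof of Lemma 4.5.** For arbitrary $k\in\mathcal K_\beta$, take $\Psi_n(c,c')=\sum_{j\le n}e_j(c)e_j(c')$. Both $\|\Psi_n\|_\infty$ and $\|\Psi_n(c,\cdot)\|_2^2$ are at most $F^2n$. Also $\|B\|_\infty^2\le F^2\sum_{j>n}\lambda_j$ and $\|B\|_2^2\le\lambda_{n+1}$.

For $k_a$, let $n_0$ be the least power of two with $n_0\ge\sqrt n$, and put

$$\Psi_n(c,c')=1+2\sum_{1\le j<n_0}\cos2\pi j(c-c')+2\sum_{n_0\le j<n}\sigma_j\cos2\pi j(c-c').$$

Parseval's identity gives $\|\Psi_n(c,\cdot)\|_2^2=2n-1$. On a dyadic band $[v,2v)$, the block structure and (3) give, for $|z|=1$,

$$\Big|\sum_{v\le j<2v}\sigma_jz^j\Big|=\Big|\sum_b\varsigma^{(r_v)}_bz^{b\ell_v}\Big|\,\Big|\sum_{i=0}^{\ell_v-1}z^i\Big|\le\sqrt{2r_v}\,\ell_v\le\sqrt2\,v^a.$$

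Summing over bands yields $\|\Psi_n\|_\infty\le4\sqrt n+2\sqrt2\,n^a/(2^a-1)\le11n^a$.

Integration against $\Psi_n$ multiplies each frequency by $1$, $0$ or $-1$. The multiplier differs from $1$ only if $j\ge n$, or if $j\ge\sqrt n$ and $j\notin J_+$. In both cases $\tau(j)\ge n/4$. Hence

$$\|B\|_\infty^2\le8\sum_{i\ge n/4}\bar\lambda_i\lesssim n^{1-\beta},\qquad \|B\|_2^2\le4\max_{i\ge n/4}\bar\lambda_i\lesssim n^{-\beta}.\qquad∎$$

**Proof of Lemma 4.6.** Write $\ell=\ell_n$, $r=r_n$, $L=\lceil\ell/2\rceil$ and $\mathbf e(u)=e^{2\pi\mathrm iu}$. Let

$$K_L(u)=\sum_{|i|<L}(1-|i|/L)\,\mathbf e(iu)\ge0,\qquad Q(u)=\sum_{b:\ \varsigma^{(r)}_b=1}\mathbf e(bu).$$

Here $K_L$ is the Fejér kernel. Define the $q_j$ by

$$\sum_jq_j\mathbf e(ju)=\mathbf e((n+L-1)u)\,Q(\ell u)\,K_L(u).$$

Since $2L-1\le\ell$, each positive block contains one copy of the Fejér coefficients, and the other blocks contain none. Thus $\sum_jq_j\ge(r/2)L\ge n/4$.

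The function $|Q(\ell u)|$ has period $1/\ell$, and the average of $K_L$ over shifts by multiples of $1/\ell$ is $1$. Therefore

$$\|G_n\|_1\le2\int_0^1|Q(\ell u)|K_L(u)\,du=2\|Q\|_1\le2\|Q\|_2\le2\sqrt r\le3n^{1-a}.\qquad∎$$

**Lemma A.3.** For the signs of Theorem 4.2, with probability at least $2/3$ the weights (2) satisfy, for all $T\ge2$,

$$\|\Psi\|_\infty\le2+2F^2\sqrt{D_T\log(4T^2|\mathcal U_T|^2)}.$$

*Proof.* For fixed $w,w'$, the value $\Psi(w,w')$ is a Rademacher sum whose squared coefficients total at most $2F^4\sum_jb_j^2\le2F^4D_T$. By Hoeffding's inequality,

$$\Pr(|\Psi(w,w')|>z)\le2e^{-z^2/(4F^4D_T)}.$$

Take $z$ to be the second term of the claimed bound. A union bound over $\mathcal U_T^2$ and over $T$ gives failure probability at most $\sum_{T\ge2}1/(2T^2)<1/3$.

Finally, $\Psi(w,w')=T\langle\phi(w),A\phi(w')\rangle$, where $A$ is diagonal with entries $\sigma_j(1-b_j)$. Since $\|A\|\le1$, moving both arguments to $\mathcal U_T$ changes $\Psi$ by at most $2$. ∎

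## Appendix B. Privacy Constraints

**Lemma B.1.** FEW is $\varepsilon$-JDP under either of the following conditions.

- (a) $\|\Psi\|_\infty\le\varepsilon\theta T/8$.
- (b) $\|\Psi\|_\infty\le\theta T/16$, and $\int|\Psi(w,(x',c'))|\,\varrho(dx'\mid c')\le\varepsilon\theta T/16$ for all $w,c'$.

*Proof.* The test context affects no other user's action. Consider a change in the record of user $t\le T$. Condition on the other learning actions, whose law does not depend on that record.

Under (a), condition also on $x_t$. The scores have sensitivity at most $4\|\Psi\|_\infty/T\le\varepsilon\theta/2$, so the exponential mechanism [21] is $\varepsilon$-private.

Under (b), let $P$ be the output law with term $t$ omitted from $\hat\mu$. Put $u_x=\Psi((x,c),w_t)Y_t(x_t)/(\theta T)$. Then $|u_x|\le1/8$ and $\mathbb E_{x_t}|u_x|\le\varepsilon/8$. The probability of output $x$ is $P_x\,\mathbb E_{x_t}[e^{u_x}/\sum_zP_ze^{u_z}]$, and

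$$\mathbb E_{x_t}\Big|\frac{e^{u_x}}{\sum_zP_ze^{u_z}}-1\Big|\le e^{1/4}\sum_zP_z\,\mathbb E_{x_t}(|u_x|+|u_z|)\le\varepsilon/3.$$

The output probabilities under any two records therefore have ratio at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. ∎

For many predictions we need noise of Gaussian size under pure privacy.

**Lemma B.2.** Let $v_1,\dots,v_M\in\mathbb R^d$ have Euclidean norm at most $\Delta$, where $M\ge2$, and put $L=2\log M$. Let

$$Z=\sum_j\xi_jv_j+\Gamma,\qquad \Pr(\xi_j=i)\propto e^{-L|i|}\ \ (i\in\mathbb Z),\qquad\Gamma\sim\mathcal N\Big(0,\frac{\Delta^2}{2L}I\Big),$$

with all variables independent. Then $\sum_ty_tv_{j_t}+(8L/\varepsilon)Z$ is $\varepsilon$-differentially private in the records $(j_t,y_t)\in\{1,\dots,M\}\times[-2,2]$. In each unit direction, the added noise has mean absolute value $O(\Delta\sqrt{\log M}/\varepsilon)$.

*Proof.* Let $p_Z$ be the smooth positive density of $Z$. Shifting $\xi_j$ by one gives $p_Z(z\pm v_j)\le e^Lp_Z(z)$. The function $\log p_Z(z)+L|z|^2/\Delta^2$ is the logarithm of a positive mixture of exponentials of linear functions, so it is convex. Hence

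$$\pm\langle\nabla\log p_Z(z),v_j\rangle\le\log p_Z(z\pm v_j)-\log p_Z(z)+L|v_j|^2/\Delta^2\le2L.$$

Changing a record shifts the argument of $p_Z$ by $\varepsilon(yv_j-y'v_{j'})/(8L)$. This changes $\log p_Z$ by at most $\varepsilon$.

For accuracy, $\mathbb E|\xi_j|\le6e^{-L}$. So every unit vector $u$ satisfies $\mathbb E|\langle u,Z\rangle|\le6\Delta/M+\Delta/\sqrt{2L}$. Multiplying by $8L/\varepsilon$ gives the claim. ∎

## Appendix C. Utility Analysis

Since $\phi$ is uniformly continuous, FEW may round the test context to a finite set at arbitrarily small cost. Only finitely many sets $\mathcal X_c$ and functions $\Psi(w,\cdot)$ are then needed, so their selection raises no measurability issue.

**Lemma C.1.** Suppose $\mathcal X_c$ has at most $N$ elements and contains an $\alpha$-optimal action. Put $\mathrm{bias}(c)=\min_{z\in\mathbb R}\max_{x\in\mathcal X_c}|\mathbb E\hat\mu(x,c)-f(x,c)+z|$. Then, with a universal constant,

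$$\mathrm{err}(c)\lesssim\alpha+\mathrm{bias}(c)+\sup_w\|\Psi(w,\cdot)\|_\varrho\sqrt{\frac{\log2N}T}+\Big(\frac{\|\Psi\|_\infty}T+\theta\Big)\log2N.$$

*Proof.* Given the data, the mean score of the output equals $\theta\log\sum_xe^{\hat\mu(x,c)/\theta}$ minus $\theta$ times the entropy of the output. It is therefore at least $\max_x\hat\mu(x,c)-\theta\log N$. Hence

$$\mathrm{err}(c)\le\alpha+\theta\log N+2\,\mathrm{bias}(c)+2\,\mathbb E\max_{x\in\mathcal X_c}|\hat\mu(x,c)-\mathbb E\hat\mu(x,c)|.$$

Each $\hat\mu(w)$ is a sum of independent terms bounded by $2\|\Psi\|_\infty/T$, with total variance at most $4\|\Psi(w,\cdot)\|_\varrho^2/T$. Bernstein's inequality and a union bound control the last expectation. ∎

**Upper bounds in Theorem 4.1.** Explore with $x_t=1$. Take $\mathcal X_c=\{-1,1\}$, weights $x\Psi_n(c,c')$, and $\theta=8\|\Psi_n\|_\infty/(T\varepsilon)$. Lemma B.1(a) gives privacy. Apply Lemmas 4.5 and C.1, using $\|B\|_\infty$ for the uniform error and $\|B\|_1\le\|B\|_2$ for the average error. This gives

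$$\mathfrak R\lesssim n^{-s}+\sqrt{n/T}+n^a/(T\varepsilon).$$

Take $n$ to be the largest power of two not exceeding $\min\{T^{1/(2s+1)},(T\varepsilon)^{1/(s+a)}\}$. ∎

**Proof of Theorem 4.2.** The RKHS of $k_\pm$ is a closed subspace of that of $k$, so the assumptions are inherited. The eigenvalue claim follows from the pairing of the signs. Lemma A.1 applied to $k_\pm$ gives

$$D_T\le1+2\sum_jb_{2j}\le1+6\gamma_T(k_\pm).$$

By symmetry, consider $k_+$. Run FEW with the design $\varrho_0$, the weights (2), $\theta=8\|\Psi\|_\infty/(T\varepsilon)$ and $\alpha=2/T$. Then $\log 2N\lesssim\log T$, and Lemma B.1(a) gives privacy.

Write $f=\sum_{\sigma_j=1}\alpha_j\sqrt{\lambda_j}\psi_j$. The terms of (2) with $\sigma_j=-1$ integrate to zero against $f$. Since $\lambda_j(1-b_j)=b_j/T$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\hat\mu(w)-f(w)|\le F\Big(\sum_j\lambda_j(1-b_j)^2\Big)^{1/2}\le F\sqrt{D_T/T}.$$

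Also $\|\Psi(w,\cdot)\|_{\varrho_0}^2\le F^2D_T$. Lemmas A.3 and C.1 now give the bound.

It remains to replace knowledge of $\kappa$ by a generator. Let $\phi_\pm$ and $\Lambda_\pm$ be the feature maps and covariance operators of $k_\pm$. Then

$$\Psi(w,w')=\sum_\pm\pm T\langle\phi_\pm(w),(I+T\Lambda_\pm)^{-1}\phi_\pm(w')\rangle.$$

Replace $\Lambda_\pm$ by empirical covariances $\hat\Lambda_\pm$ of $T^4$ generated points, and call the resulting weights $\hat\Psi$. A second-moment bound in Hilbert–Schmidt norm gives $\mathbb E\|\hat\Lambda_\pm-\Lambda_\pm\|\le T^{-2}$. The resolvent identity then gives $\mathbb E\|\hat\Psi-\Psi\|_\infty\le2$. Calibrating $\theta$ to $\hat\Psi$ preserves privacy, and the error grows by $O(\log T/(T\varepsilon))$. ∎

**Upper bound in Theorem 4.3.** Put $u=2\omega$. Choose a design $\varrho$ for which the supremum in the definition of $\omega$ is at most $u$. Fix a reference action $x_0$.

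For given $(x,c)$, the functional $\ell(g)=g(x,c)-g(x_0,c)$ satisfies $|\ell(g)|\le u\|g\|_{\mathcal H}+u\mathsf D_\varrho(g)$. Regard $\ell$ as a functional on the diagonal of $\mathcal H\times C(\mathcal W)$ and extend it by Hahn–Banach. This gives $\ell=\ell_1+\ell_2$ on $\mathcal H$, where

$$|\ell_1(g)|\le u\|g\|_{\mathcal H},\qquad|\ell_2(h)|\le u\,\mathsf D_\varrho(h)\le u\min\{\sqrt T\|h\|_\varrho,\ T\varepsilon\|h\|_*\}.$$

By the Riesz theorem, $\ell_2(h)=\int\psi h\,d\varrho$ for some $\psi$ with $\|\psi\|_\varrho\le u\sqrt T$.

Now take $h(x',c')=\varphi(c')v(x',c')$ with $\varphi\ge0$ and $|v|\le1$, both continuous. Let $v$ tend to $\operatorname{sign}\psi$ in $L_2(\varrho)$. We obtain $\int\varphi|\psi|\,d\varrho\le uT\varepsilon\int\varphi\,d\kappa$ for all such $\varphi$. Hence

$$\int|\psi(x',c')|\,\varrho(dx'\mid c')\le uT\varepsilon$$

for $\kappa$-almost every $c'$. Set $\psi=0$ at the exceptional contexts.

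Define $\Psi((x,c),\cdot)=\psi\mathbf 1\{|\psi|\le uT\}$. For $|f|\le1$, this truncation changes $\int\psi f\,d\varrho$ by at most $\|\psi\|_\varrho^2/(uT)\le u$. Taking $z=f(x_0,c)$ shows that $\mathrm{bias}(c)\le2u$.

With $\theta=16u$, Lemma B.1(b) gives privacy. Lemma C.1 with $\alpha=\omega$ gives the error bound. ∎

**Upper bounds in Theorem 4.4.** Explore with $x_t=1$, and let $n\le T$ be a power of two. Both kinds of weights in the proof of Lemma 4.5 satisfy $\sup_c\|\Psi_n(c,\cdot)\|_{\mathcal H}\le\mathrm{poly}(n)$. By Assumption 2.2, we can therefore round the learning contexts to $M=\mathrm{poly}(T)$ representatives while changing $\Psi_n$ by at most $1/T$.

We release a noisy version $\tilde g(c)$ of $T^{-1}\sum_t\Psi_n(c,c_t)y_t$ and recommend its sign. The loss at $c$ is at most $2|\tilde g(c)-g(c)|$. There are two ways to add the noise.

- For any $k\in\mathcal K_\beta$, apply Lemma B.2 to the vectors $(e_j(c'))_{j\le n}$, indexed by the representatives $c'$, with $\Delta=F\sqrt n$. Take the inner product of the output with $(e_j(c))_{j\le n}/T$. This releases the whole function $\tilde g$, with mean absolute noise $O(n\sqrt{\log T}/(T\varepsilon))$ at each context.

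- For $k_{1/2}$, apply Lemma B.2 to the vectors $(\Psi_n(c_{T+i},c'))_{i\le m}$, with $\Delta=11\sqrt{mn}$, and divide by $T$. Each coordinate has mean absolute noise $O(\sqrt{mn\log T}/(T\varepsilon))$. Coordinate $i$ involves no test context other than $c_{T+i}$. It can therefore be computed online, and the test users are protected as well.

For $k_{1/2}$, the better of the two methods has error at most a constant times

$$n^{-\beta/2}+\sqrt{n/T}+\frac{\sqrt{n\min(m,n)\log T}}{T\varepsilon}.$$

Put

$$n_*=\max\{(T\varepsilon/\sqrt m)^{2/(\beta+1)},\ (T\varepsilon)^{2/(\beta+2)}\},\tag{4}$$

and take $n$ to be the largest power of two not exceeding $\min\{n_*,T^{1/(\beta+1)}\}$. The error is $O(\Xi_m\sqrt{\log T})$. For general $k$, use the first method and set $m=\infty$ in (4). ∎

## Appendix D. Lower Bounds

We use the noise density $p(u)=\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$. It is even and continuously differentiable, and $\int((\sqrt p)')^2=\pi^2/4$. Its score $S=-p'/p$ is odd and satisfies

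$$\mathbb ES=0,\qquad\mathbb E|S|=2,\qquad\mathbb ES^2=\pi^2.$$

Write $p_u=p(\cdot-u)$. It follows that

$$\mathrm{TV}(p_u,p_{u'})\le|u-u'|,\qquad\int(\sqrt{p_u}-\sqrt p)^2\le\pi^2u^2/4.$$

An algorithm sees only one value of each $Y_t$. We may therefore choose the joint law of a user's potential rewards freely, provided each value has the correct marginal law.

### D.1 Uniform Error

**Lower bound in Theorem 4.3.** Fix an algorithm and run it with $f=0$. Let $\varrho$ be the average over $t$ of the law of $w_t=(x_t,c_t)$. This is a design. By the definition of $\omega$, there are a function $g=h_1+h_2$ and a context $c$ with

$$\|g\|_{\mathcal H}\le1,\qquad\sqrt T\|h_1\|_\varrho+T\varepsilon\|h_2\|_*\le1,\qquad\max_xg(x,c)-\min_xg(x,c)\ge\omega/2.$$

Since $|g|\le1$, clipping $h_1$ to $[-1,1]$ increases neither $|h_1|$ nor $|g-h_1|$. So assume $|h_1|\le1$. For continuous $h$ with $|h|\le1$, let $P_h$ be the law of $\hat x(c)$ when the mean reward is $h$.

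*Step 1: $\mathrm{TV}(P_0,P_h)\le2\pi\sqrt T\|h\|_\varrho$.* Work under $f=0$, and put

$$d_t=1-\sqrt{p(y_t-h(w_t))/p(y_t)},\qquad v=\pi^2T\|h\|_\varrho^2/4.$$

Given the past and $w_t$, the variable $d_t$ has mean in $[0,\pi^2h(w_t)^2/8]$ and second moment at most $\pi^2h(w_t)^2/4$. Hence $\mathbb E\sum_td_t^2\le v$. Separating the martingale part gives $\mathbb E|\sum_td_t|\le\sqrt v+v/2$. Moreover,

$$\Big(1-\prod_t(1-d_t)^2\Big)_+\le2\Big|\sum_td_t\Big|+4\sum_td_t^2.$$

This is trivial if $\sum_td_t^2>1/4$. Otherwise it follows from $\log(1-d)\ge-d-d^2$ for $|d|\le1/2$.

The expectation of the left side is the total variation distance between the two transcripts. That distance is thus at most $\min\{1,2\sqrt v+5v\}\le4\sqrt v$.

*Step 2: $\mathrm{TV}(P_h,P_{h'})\le T\varepsilon\|h-h'\|_*$.* Use the same contexts in both experiments. Give user $t$ independent uniform variables $U,U'$ on $[0,1]$, shared by all actions. For an action $x$, let $u=h(x,c_t)$ and $u'=h'(x,c_t)$.

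If $U>\mathrm{TV}(p_u,p_{u'})$, let $Y_t(x)=Y'_t(x)$ be the $U'$-quantile of the normalized density $\min(p_u,p_{u'})$. Otherwise let them be the $U'$-quantiles of the normalized densities $(p_u-p_{u'})_+$ and $(p_{u'}-p_u)_+$, respectively.

The marginals are correct, and the two records differ with probability at most $\|h-h'\|_*$. Each differing record changes the output law by at most $1-e^{-\varepsilon}\le\varepsilon$ in total variation. Summing over users proves the claim.

*Step 3.* Let $\delta=1/26$. Passing from $0$ to $\pm\delta h_1$ and then to $\pm\delta g$ gives $\mathrm{TV}(P_0,P_{\pm\delta g})\le2\pi\delta<1/4$. Hence $\mathrm{TV}(P_{\delta g},P_{-\delta g})\le1/2$.

For every action, the losses at $c$ under $\delta g$ and $-\delta g$ are nonnegative and sum to at least $\delta\omega/2$. The two expected losses therefore sum to at least $\delta\omega/4$. One of them is at least $\omega/208$. ∎

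### D.2 Average Error

**Lemma D.1.** Let $k\in\mathcal K_\beta$, and let $q_j\in[0,1]$ have finite nonempty support. Put

$$V=\sum_jq_j,\qquad\lambda_{\min}=\min_{q_j>0}\lambda_j,\qquad H(c,c')=\sum_jq_je_j(c)e_j(c'),$$

$$A_m=\mathbb E\sup_{z\in[-1,1]^m}\Big\|\frac1m\sum_{i=1}^mz_iH(c_{T+i},\cdot)\Big\|_1.$$

Then $\mathfrak R_m^{\rm av}\ge\alpha/(64F^2)$, where

$$\alpha=\min\Big\{\sqrt{\lambda_{\min}},\ \max\Big(\sqrt{\frac VT},\ \frac V{T\varepsilon A_m}\Big)\Big\}.$$

*Proof.* Put $\delta=1/(16F)$ and $\rho=\delta\alpha/\sqrt V$. Draw $g=\rho\sum_j\sqrt{q_j}\,\xi_je_j$ with independent standard Gaussians $\xi_j$.

Fix a $C^1$ function $\chi$ with $|\chi|\le1$, $|\chi'|\le1$ and $\chi(u)=u$ for $|u|\le1/2$. Run the algorithm on the records

$$Y_t(x)=x\chi(g(c_t))+\operatorname{sign}(x-U_t)\,\zeta_t,$$

where $U_t$ is uniform on $[-1,1]$ and $\zeta_t\sim p$, all independent.

By symmetry, the observed noise $\eta_t=\operatorname{sign}(x_t-U_t)\zeta_t$ has density $p$ and is independent of $U_t$, $w_t$ and the past. The rest of the transcript depends on $(U_t,\zeta_t)$ only through $\eta_t$. Since $\mathbb E\operatorname{sign}(x-U_t)=x$ and $S$ is odd,

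$$\mathbb E[S(\zeta_t)\mid g,\text{ transcript}]=x_tS(\eta_t).\tag{5}$$

*The correlation.* Let

$$I=\mathbb E\,\frac1m\sum_i\hat x_ig(c_{T+i}),\qquad h(c)=\frac1m\sum_i\hat x_iH(c_{T+i},c).$$

The transcript has density $\prod_tp(y_t-x_t\chi(g(c_t)))$ with respect to a finite measure that does not depend on $g$. This density is $C^1$ in $\xi$. Its gradient is bounded and vanishes wherever the density does. Gaussian integration by parts therefore gives

$$I=\rho^2\sum_{t=1}^T\mathbb E\big[h(c_t)\,\chi'(g(c_t))\,x_tS(\eta_t)\big].\tag{6}$$

*The statistical bound.* Given $g$ and $c_{T+i}$, the terms $H(c_{T+i},c_t)\chi'(g(c_t))x_tS(\eta_t)$ are martingale differences. Each has unconditional second moment at most $\pi^2\sum_jq_j^2\le\pi^2V$. Since $|\hat x_i|\le1$, we get $I\le\pi\rho^2\sqrt{TV}$.

*The privacy bound.* By (5), we may replace $x_tS(\eta_t)$ with $S(\zeta_t)$ in (6). Condition on $g$ and on all records. Let $Q$ be the law of $(\hat x_i)_{i\le m}$, and let $Q_0$ be its law when record $t$ is replaced by a fixed record. JDP gives

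$$|\mathbb E_Qh(c_t)-\mathbb E_{Q_0}h(c_t)|\le(e^\varepsilon-1)\,\mathbb E_{Q_0}|h(c_t)|\le2\varepsilon\,\mathbb E_{Q_0}|h(c_t)|.$$

The law $Q_0$ does not depend on $(c_t,U_t,\zeta_t)$. Its contribution to (6) vanishes because $\mathbb ES=0$. Averaging the remainder over $\zeta_t$ and $c_t$ bounds the $t$th expectation in (6) by $4\varepsilon A_m$.

Together, the two bounds give

$$I\le4\rho^2\min\{\sqrt{TV},\,T\varepsilon A_m\}\le4\rho^2V/\alpha=4\delta\rho\sqrt V.$$

*The loss.* Let $\mathcal L=\frac1m\sum_i(|g(c_{T+i})|-\hat x_ig(c_{T+i}))\ge0$. The diagonal $H(c,c)$ has mean $V$ and is at most $F^2V$. Hence, for $c\sim\kappa$,

$$\mathbb E|g(c)|=\rho\sqrt{2/\pi}\;\mathbb E\sqrt{H(c,c)}\ge\frac{3\rho\sqrt V}{4F}.$$

The event $\mathcal E=\{\|g\|_{\mathcal H}>1/2\}$ has probability at most $4\rho^2V/\lambda_{\min}\le4\delta^2$. Since $\mathbb E\mathcal L^2\le4\rho^2V$, the Cauchy–Schwarz inequality gives $\mathbb E\mathcal L\mathbf 1_{\mathcal E}\le4\delta\rho\sqrt V$.

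Outside $\mathcal E$ we have $\chi(g)=g$, so the experiment is a valid instance with loss $\mathcal L$. The worst-case error of the algorithm is therefore at least

$$\mathbb E\mathcal L\mathbf 1_{\mathcal E^c}\ge\rho\sqrt V\Big(\frac3{4F}-8\delta\Big)=\frac\alpha{64F^2}.\qquad∎$$

### D.3 Lower Bounds in Theorems 4.1 and 4.4

Let $k\in\mathcal K_\beta$. For every design, $\|xG\|_\varrho\le\|G\|_2$ and $\|xG\|_*=\|G\|_1$. Theorem 4.3 thus gives, for every nonzero $G$ with $\|G\|_{\mathcal H}<\infty$,

$$\mathfrak R^{\rm un}\gtrsim\frac{\|G\|_\infty}{\|G\|_{\mathcal H}+\min\{\sqrt T\|G\|_2,\ T\varepsilon\|G\|_1\}}.\tag{7}$$

**Every kernel, uniform error.** Choose $c^*$ with $W=\sum_{j\le n}e_j(c^*)^2\ge n$, and put $G=\sum_{j\le n}e_j(c^*)e_j$. Then $G(c^*)=W$, $\|G\|_1\le\|G\|_2=\sqrt W$ and $\|G\|_{\mathcal H}\le\sqrt{W/\lambda_n}$.

With $R=\min\{\sqrt T,T\varepsilon\}\ge1$, inequality (7) yields $\mathfrak R^{\rm un}\gtrsim\sqrt n/(n^{\beta/2}+R)$. Taking $n=\lceil R^{2/\beta}\rceil$ gives $\mathfrak R^{\rm un}\gtrsim R^{-(\beta-1)/\beta}\asymp\Phi(1/2)$.

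**Every kernel, average error.** In Lemma D.1 take $q_j=\mathbf 1\{j\le n\}$, and write $e=(e_j)_{j\le n}$. Bounding the $L_1$ norm by the $L_2$ norm gives

$$A_m\le\mathbb E\sup_{|v|\le1}\frac1m\sum_i|\langle v,e(c_{T+i})\rangle|\le1+2\sqrt{n/m}.$$

For the last step, note that $\mathbb E|\langle v,e(c)\rangle|\le1$. Symmetrization and contraction bound the deviation from the mean by $2\,\mathbb E|m^{-1}\sum_i\epsilon_ie(c_{T+i})|\le2\sqrt{n/m}$, where the $\epsilon_i$ are independent signs. Therefore

$$\mathfrak R_m^{\rm av}\gtrsim\min\Big\{n^{-\beta/2},\ \max\Big(\sqrt{\frac nT},\ \frac{\sqrt{n\min(m,n)}}{T\varepsilon}\Big)\Big\}.$$

The choices $n=\lceil T^{1/(\beta+1)}\rceil$ and $n=\lceil n_*\rceil$, with $n_*$ from (4), give the two terms of $\Xi_m$. This proves the lower bound of Theorem 4.4. Since $\Xi_1=\Phi(1/2)$ when $s=\beta/2$, it also completes the first part of Theorem 4.1.

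**The kernel $k_a$.** Take $G_n$ from Lemma 4.6. By Lemma A.2, all its frequencies have eigenvalue at least $\bar\lambda_{4n}\gtrsim n^{-\beta}$. Thus

$$G_n(0)\ge n/2,\qquad\|G_n\|_{\mathcal H}\lesssim n^{(\beta+1)/2},\qquad\|G_n\|_1\le3n^{1-a}.$$

For the uniform error, insert $G_n$ into (7). For the average error, apply Lemma D.1 with weight $q_j$ on both the sine and the cosine of frequency $j$. Then $H(c,c')=G_n(c-c')$, $V\ge n/2$ and $A_1\le3n^{1-a}$. In both cases,

$$\mathfrak R\gtrsim\min\{n^{-s},\ n^a/(T\varepsilon)\}.$$

Taking a power of two $n\asymp(T\varepsilon)^{1/(s+a)}$ gives the second term of $\Phi(a)$. The first term was obtained above for every kernel in $\mathcal K_\beta$. ∎
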